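\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\abs}[1]{\left| #1 \right|}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title[Depth at Minimal Width]{The Depth of ReLU Nets of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How deep must a $\Relu$ net be when its width is the smallest that permits uniform approximation? For maps from $[0,1]^d$ to $\R^m$ with $m\geq 2d+2$, that width is $m$. We prove that, for fixed $d$ and large $m$, the depth required at this width to approximate every $1$-Lipschitz map within $\ep$ is $\ep^{-d-\Theta(1/m)}$. Thus a net of minimal width needs polynomially more layers than there are bits in a description of its target. One more neuron per layer lowers the depth to $O(\ep^{-d})$, and a bounded number more are known to lower it to $O(\ep^{-d/2})$. We also prove that for $d\geq 2$ the depth $O(\ep^{-(d+1)})$ obtained by Hanin and Sellke is optimal for their max-min strings, and indeed for all nets of width $d+1$ that return their input together with the function value. The lower bounds allow arbitrary real weights. They come from an estimate of how quickly a convex set can be removed by cutting off thin pieces.
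\end{abstract}
\maketitle

\section{Introduction}
A neural net with one sufficiently wide hidden layer can approximate any continuous function on a cube \cite{Cyb89,HSW89}. So can a sufficiently deep net of bounded width. Hanin and Sellke \cite{HS17} proved that with the activation $\Relu(t)=\max(0,t)$, width $d+m$ suffices for maps with $d$ inputs and $m$ outputs, and width $d$ never does. The least sufficient width has since been studied for many activations, norms and dimensions \cite{Joh19,KL20,PYLS21,KMP24,Hwa25,CW26}.

Much less is known about what the least width costs in depth. For a Lipschitz target and accuracy $\ep$, the nets of \cite{HS17} have depth $O(\ep^{-(d+1)})$. This looks wasteful, because $O(\ep^{-d})$ bits describe a bounded Lipschitz map to that accuracy \cite{KT59}. For scalar targets, depth $O(\ep^{-d})$ is enough at width $d+3$ \cite{Han19}, and Yarotsky \cite{Yar18} showed that depth $O(\ep^{-d/2})$ is enough at width $2d+10$. Further upper bounds for narrow nets appear in \cite{VYS22,QUA26}. As far as we know, the best lower bound for Lipschitz maps at a universal width has been $\ep^{-d/2}$. It comes from VC dimension and holds equally at every fixed width \cite{Yar18}. Comparing the size of the function class with the number of parameters cannot be expected to yield more than $\ep^{-d}$.

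This article shows that at the minimal width the exponent can nevertheless exceed $d$. By a net of depth $L$ and width $w$ we mean a map
\[
A_L\circ\Relu\circ A_{L-1}\circ\cdots\circ\Relu\circ A_1:\R^d\to\R^m,
\]
in which the $A_i$ are affine, $\Relu$ acts on each coordinate, and all intermediate spaces have dimension at most $w$. For $f:[0,1]^d\to\R^m$, let $L_w(f,\ep)$ be the least depth of a net $F$ of width $w$ with
\[
\sup_{x\in[0,1]^d}\abs{f(x)-F(x)}\leq\ep .
\]
Norms are Euclidean, and $0<\ep<1$.

When $m\geq 2d+2$, the least $w$ for which $L_w(f,\ep)$ is finite for all continuous $f$ and all $\ep$ is $w=m$. Indeed, a narrower net takes its values in a hyperplane. Conversely, Hwang \cite{Hwa25} proved that width $\max(2d+1,m')+1$ suffices for $m'$ outputs. We can therefore perturb $f$ so that its first $m-1$ coordinates form an embedding, approximate these at width $m$, and compute the last coordinate from them by \cite{HS17}. Our main result estimates the depth at this width.

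\begin{theorem}\label{T:main}
Let $d\geq1$ and $m\geq 2d+2$. There is a $1$-Lipschitz map $f:[0,1]^d\to\R^m$ such that, as $\ep\to0$,
\[
L_m(f,\ep)\ \geq\ \ep^{-d-\frac{d^2}{(d+1)(m-1)}+o(1)} .
\]
If $m\geq 12d+4$, then every $1$-Lipschitz map $f:[0,1]^d\to\R^m$ satisfies
\[
L_m(f,\ep)\ \leq\ C_{d,m}\,\ep^{-d-\frac{12d^2}{m-12d-3}} .
\]
\end{theorem}

\noindent By comparison, Proposition \ref{P:spare} below gives $L_{m+1}(f,\ep)=O(\ep^{-d})$ when $m\geq3d+1$. Running Yarotsky's net once for each coordinate, while carrying the input and the finished coordinates, gives $L_{m+3d+10}(f,\ep)=O(\ep^{-d/2})$. Removing the last few neurons from each layer therefore more than squares the worst-case depth.

The same method explains the exponent $d+1$ in \cite{HS17}. The nets there evaluate \emph{max-min strings}. A string of length $1$ is an affine function, and a string of length $L+1$ is the maximum or the minimum of an affine function and a string of length $L$. Let $\mathcal H^s$ be the unit ball of the H\"older space $C^{0,s}([0,1]^d)$ if $0<s\leq1$, and of $C^{1,s-1}([0,1]^d)$ if $1<s\leq2$.

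\begin{theorem}\label{T:strings}
Let $d\geq2$ and $0<s\leq2$. The least $L$ such that every $f\in\mathcal H^s$ is uniformly within $\ep$ of a max-min string of length $L$ is
\[
\Theta\big(\ep^{-(d+1)/s}\big).
\]
If $s\geq1$ and $\Phi_f(x)=(x,f(x))$, then $\sup_{f\in\mathcal H^s}L_{d+1}(\Phi_f,\ep)$ has the same order.
\end{theorem}

\noindent For $s\leq1$ the upper bound in Theorem \ref{T:strings} is \cite[Prop.~3]{HS17}. The second assertion makes no assumption on how the hidden layers represent $x$. So no net of width $d+1$ improves on the Hanin--Sellke exponent if the input must remain linearly recoverable, within $\ep$, from its last hidden layer.

The upper bounds are proved in \S\ref{S:UB}. The main step is that, after a rotation, any $N$ points of $\R^m$ lie on the graph of a string with length $2N$ and Lipschitz constant $N^{O(1/m)}$. The lower bounds are proved in \S\ref{S:LB}. They start from the fact that a block of square $\Relu$ layers is affine on a convex set and collapses the rest of space. This was used on the input side in \cite[Lemma~6]{HS17}, and on the output side, for plane curves, in \cite{PYLS21}. In both papers it shows that approximation is impossible. We use it where approximation is possible, and count the hyperplanes needed to shrink the convex set.

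We close with two remarks. First, strings are preserved by multiplication by scalars and by addition of affine functions. They are therefore exactly the functions computed by nets with one neuron per layer, in which each neuron and the output see both the preceding neuron and the input. Theorem \ref{T:strings} gives the optimal rate for this architecture. Second, our results have limits. We do not determine the coefficient of $1/m$ in Theorem \ref{T:main}. The lower bounds use the flat part of $\Relu$ and the equality of the width with the output dimension. They say nothing about scalar nets of width $d+1$ that are free to discard their input.

\section{Proof of the Upper Bounds}\label{S:UB}
Throughout, $c,C>0$ denote constants that depend only on the dimensions and on $s$, and may change from line to line.

As in \cite[Prop.~2]{HS17}, we regard the $w$ neurons of a layer as $w$ registers. We may apply an affine map to the registers, or replace one register $y_i$ by $\max(y_i,a)$ or $\min(y_i,a)$, where $a$ is an affine function of the others. On a compact set of inputs, each such instruction costs at most one layer. This is because $\max(y_i,a)=a+\Relu(y_i-a)$, while the other registers pass through $\Relu$ unchanged once a large constant is added to them. In particular, if $g$ is a string of length $L$ on $\R^{w-1}$, then $x\mapsto(x,g(x))$ is computed on any compact set with width $w$ and depth $O(L)$.

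The upper bound in Theorem \ref{T:main} rests on two propositions.

\begin{proposition}\label{P:spare}
If $m\geq3d+1$, then $L_{m+1}(f,\delta)\leq C\delta^{-d}$ for every $1$-Lipschitz $f:[0,1]^d\to\R^m$ and every $0<\delta<1$.
\end{proposition}

\begin{proposition}\label{P:graph}
Let $k\geq1$ and $m\geq4k$, and let $Y\subseteq\R^m$ consist of $N$ points. There are a unit vector $v$ and a string $g:v^\perp\to\R$, of length $2N$ and with Lipschitz constant at most $CN^{3/k}$, such that
\[
Y\subseteq\{x+g(x)v: x\in v^\perp\}.
\]
\end{proposition}

To deduce the bound, let $m\geq12d+4$ and $k=\lfloor m/4\rfloor>3d$. Apply Proposition \ref{P:graph} to the image $Y$ under $f$ of a $\delta$-net of the cube, so that $N\leq C\delta^{-d}$. Write $f=(f',f'')$ according to the splitting $\R^m=v^\perp\oplus\R v$. Since $f'$ has $m-1$ coordinates, Proposition \ref{P:spare} gives a net $F'$ of width $m$ and depth $C\delta^{-d}$ with $\abs{F'-f'}\leq\delta$. Then $(F',g\circ F')$ is also computed with width $m$ and depth $C\delta^{-d}$. Each $f(x)$ is within $\delta$ of a point $(y',g(y'))$ of $Y$, and hence
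\[
\abs{g(F'(x))-f''(x)}\leq\abs{g(F'(x))-g(y')}+\delta\leq C\delta^{1-3d/k}.
\]
We choose $\delta=c\,\ep^{k/(k-3d)}$. The exponent of $1/\ep$ in the depth is then
\[
d+\frac{3d^2}{k-3d}\leq d+\frac{12d^2}{m-12d-3}.
\]

All our strings are built by the clamping step of \cite[Prop.~4]{HS17}, which we record in the following form.

\begin{lemma}\label{L:clamp}
Given affine functions $a_1^\pm,\dots,a_n^\pm$, consider the string of length $2n$
\[
g=\max\big(a_1^-,\min\big(a_1^+,\max\big(a_2^-,\min\big(a_2^+,\dots,\max(a_n^-,a_n^+)\cdots\big)\big)\big)\big).
\]
If $a_i^-(x)\leq t\leq a_i^+(x)$ for all $i\leq j$, then $\abs{g(x)-t}\leq a_j^+(x)-a_j^-(x)$.
\end{lemma}

\begin{proof}
Evaluate the string from the inside. After the $j$th pair, the value lies in the interval $[a_j^-(x),a_j^+(x)]$. Each pair with $i<j$ projects the value onto an interval containing $t$, which does not increase its distance from $t$.
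\end{proof}

\subsection{Proof of Proposition \ref{P:spare}}
Triangulate the cube by at most $C\delta^{-d}$ simplices of diameter at most $\delta/2$. Call a continuous map on the cube \emph{simplicial} if it is affine on each of them. Let $F$ be a simplicial map whose vertex values are within $\delta/2$ of those of $f$, so that $\abs{F-f}\leq\delta$. Choose these values generically. Under $(F_{d+1},\dots,F_m)$, which has at least $2d+1$ coordinates, any $2d+2$ or fewer vertices then have affinely independent images. Thus $(F_{d+1},\dots,F_m)$ is injective.

Suppose that some registers hold an injective simplicial map $z(x)$. We claim that any simplicial function $h$ can be written into another register in $C\delta^{-d}$ steps, using one further register as scratch space.

For each simplex $\sigma$, choose an affine $a_\sigma$ with $a_\sigma\circ z=h$ on $\sigma$. The simplex $z(\sigma)$ is defined by at most $C$ affine inequalities $b_{\sigma,i}\leq0$. Put $b_\sigma=\max(0,\max_i b_{\sigma,i})$. This function dominates a positive multiple of the distance to $z(\sigma)$. Also $h\circ z^{-1}$ is piecewise affine on a compact polyhedron, hence Lipschitz. For $K$ large enough it follows that $a_\sigma-Kb_\sigma\leq h\circ z^{-1}$ on the image of $z$, with equality on $z(\sigma)$. Therefore
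\[
h=\max_\sigma\,(a_\sigma-Kb_\sigma)\circ z .
\]
Each term is a minimum of at most $C$ affine functions of $z$. We compute the terms one at a time in the scratch register and keep their running maximum. This proves the claim.

Now put $x$ in registers $1,\dots,d$, and use register $m+1$ for scratch. With $z=x$, write $F_{d+1},\dots,F_m$ into registers $d+1,\dots,m$. Then, with $z=(F_{d+1},\dots,F_m)$, overwrite the first $d$ registers with $F_1,\dots,F_d$.
\qed

\subsection{Proof of Proposition \ref{P:graph}}
As in \cite{HS17}, we remove the points of $Y$ one extreme point at a time. To control the slopes, we always take a point with a large normal cone. We choose the order in a projection of $Y$, which leaves us free to choose $v$ afterwards. Write $\vol_k(z_1,\dots,z_k)$ for the volume of the parallelepiped spanned by $k$ vectors.

\smallskip
\noindent\emph{Step 1: a projection.} There is a linear map $G:\R^m\to\R^{2k+1}$, injective on $Y$ and of norm at most $C$, such that for all $p,q_1,\dots,q_k\in Y$,
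\begin{equation}\label{E:volumes}
\vol_k\big(G(p-q_1),\dots,G(p-q_k)\big)\geq\frac cN\,\vol_k(p-q_1,\dots,p-q_k).
\end{equation}
The idea of preserving volumes by a random projection appears in \cite{Mag07}. Let $G$ have independent standard Gaussian entries. For linearly independent vectors, the ratio of the two volumes in \eqref{E:volumes} is a product of independent $\chi$ variables with $2k+1,2k,\dots,k+2$ degrees of freedom. Its moment of order $-(k+1)$ is finite. By Markov's inequality, \eqref{E:volumes} fails for a given tuple with probability at most $C(c/N)^{k+1}$. There are $N^{k+1}$ tuples, so for small $c$ it holds for all of them with probability at least $3/4$. The norm bound also holds with probability at least $3/4$ for large $C$, and injectivity holds almost surely.

\smallskip
\noindent\emph{Step 2: an order.} Put $Y_1=Y$. Given $Y_j$, the convex sets
\[
\Gamma_p=\{u\in\R^{2k+1}:\abs u\leq1,\ u\cdot G(p-q)\geq0\text{ for all }q\in Y_j\},\qquad p\in Y_j,
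\]
cover the unit ball. Choose $p_j\in Y_j$ so that $\Gamma_{p_j}$ has volume at least $c/N$. Let $u_j$ be its centroid, and put $Y_{j+1}=Y_j\setminus\{p_j\}$. Since $u_j$ is an interior point, the denominators in
\[
z_q=\frac{p_j-q}{u_j\cdot G(p_j-q)},\qquad q\in Y_{j+1},
\]
are positive.

A nonnegative affine function on a convex body in $\R^n$ is at most $n+1$ times its value at the centroid \cite{Sch14}. Hence $0\leq u\cdot Gz_q\leq2k+2$ on $\Gamma_{p_j}$. Using $k$ of these inequalities, we see that $\Gamma_{p_j}$ has volume at most $C/\vol_k(Gz_{q_1},\dots,Gz_{q_k})$. With \eqref{E:volumes}, this gives
\[
\vol_k(z_{q_1},\dots,z_{q_k})\leq CN^2\qquad\text{for all }q_1,\dots,q_k\in Y_{j+1}.
\]
Select vectors $z_q$ one after another, for as long as possible, each at distance more than $(CN^2)^{1/k}$ from the span of those already selected. By the last display, fewer than $k$ are selected. Their span $W_j$ satisfies
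\begin{equation}\label{E:W}
\dim W_j\leq k-1,\qquad \dist(z_q,W_j)\leq CN^{2/k}\quad(q\in Y_{j+1}).
\end{equation}

\smallskip
\noindent\emph{Step 3: a direction.} Each space $\ker G\cap W_j^\perp$ has dimension at least $m-3k\geq k$. The projection onto it of a uniformly random unit vector of $\ker G$ is shorter than $\eta$ with probability at most $C\eta^k$. So there is a unit vector $v\in\ker G$ whose projection $v_j$ onto $W_j^\perp$ has length at least $cN^{-1/k}$ for every $j\leq N$.

Put $\psi_j=v_j/\abs{v_j}^2$. Then $\psi_j\cdot v=1$ and $\abs{\psi_j}\leq CN^{1/k}$. By \eqref{E:W}, $\abs{\psi_j\cdot z_q}\leq M:=CN^{3/k}$, that is,
\begin{equation}\label{E:wedge}
\abs{\psi_j\cdot(q-p_j)}\leq M\,u_j\cdot G(p_j-q)\qquad(q\in Y_j).
\end{equation}
For $x\in v^\perp$, define
\[
a_j^\pm(x)=\psi_j\cdot(p_j-x)\pm M\,u_j\cdot G(p_j-x).
\]
Write $q=x+tv$. Since $Gv=0$, inequality \eqref{E:wedge} says that $a_j^-(x)\leq t\leq a_j^+(x)$. For $q=p_j$, both sides equal $t$. As $p_j\in Y_i$ for all $i\leq j$, Lemma \ref{L:clamp} gives a string of length $2N$ whose graph contains $Y$. Its affine pieces have slope at most $CM$, so its Lipschitz constant is at most $CM$.
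\qed

\subsection{Proof of the upper bound in Theorem \ref{T:strings}}
We adapt the concentric spheres of \cite{HS17}. Extend $f\in\mathcal H^s$ to $\R^d$ with bounded H\"older norm. For each $p$ there is then an affine function $T_p$ with $\abs{f(x)-T_p(x)}\leq K\abs{x-p}^s$, where $K=K(d,s)$.

Take a $\delta$-net on each sphere $\abs p^2=i\delta^2$, for $0\leq i\leq\lceil d/\delta^2\rceil$. List the resulting $O(\delta^{-(d+1)})$ points in order of nonincreasing norm, and set
\[
a_p^\pm(x)=T_p(x)\pm K\big(\delta^s+2\delta^{s-2}\,p\cdot(p-x)\big).
\]
We have
\[
2p\cdot(p-x)=\abs{p-x}^2+\abs p^2-\abs x^2,\qquad \abs{p-x}^s\leq\delta^s+\delta^{s-2}\abs{p-x}^2 .
\]
Thus $a_p^-(x)\leq f(x)\leq a_p^+(x)$ whenever $\abs x\leq\abs p$. For each $x$ in the cube, some listed $p$ has $0\leq\abs p^2-\abs x^2\leq\delta^2$ and $\abs{p-x}\leq2\delta$. For this $p$ we get $a_p^+(x)-a_p^-(x)\leq12K\delta^s$. Lemma \ref{L:clamp} with $\delta=c\,\ep^{1/s}$ gives the required string, and its graph is computed with width $d+1$.
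\qed

\section{Proof of the Lower Bounds}\label{S:LB}
We first convert a net into a sequence of hyperplane cuts in its output space.

\begin{definition}
A \emph{peeling} of $\R^w$ of length $n$ is a sequence of nonconstant affine functions $\ell_1,\dots,\ell_n$ with $\ell_n=-\ell_{n-1}$. Its \emph{cells} are
\[
U_j=\{\ell_1>0,\dots,\ell_{j-1}>0,\ \ell_j<0\},\qquad 1\leq j\leq n .
\]
A map into $\R^w$ is \emph{carried} by the peeling if its image meets no cell.
\end{definition}

\noindent The cells are disjoint, open and convex, and they cover $\R^w$ up to finitely many hyperplanes. Invertible affine maps send peelings to peelings.

\begin{lemma}\label{L:carry}
Let $m>d$. A net $\R^d\to\R^m$ of width $m$ and depth $L$ is a uniform limit on $[0,1]^d$ of continuous maps, each carried by a peeling of length at most $mL$. If $g$ is a string of length $L$ on $\R^d$, then $x\mapsto(x,g(x))$ is carried by a peeling of length $L+1$.
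\end{lemma}

\begin{proof}
Consider a map
\begin{equation}\label{E:proj}
F=\pi_1\circ\cdots\circ\pi_r\circ\iota,
\end{equation}
where $\iota:\R^d\to\R^m$ is affine, and each $\pi_j$ is the identity on a half-space $\{\ell_j\geq0\}$ and sends its complement into $\{\ell_j=0\}$. Choose a nonconstant affine $\ell_{r+1}$ that vanishes on the image of $\iota$, and put $\ell_{r+2}=-\ell_{r+1}$.

This peeling carries $F$. Indeed, a point where $\ell_i>0$ is its own unique preimage under $\pi_i$. If $F(x)\in U_j$ with $j\leq r$, it follows that $F(x)$ lies in the image of $\pi_j$, where $\ell_j\geq0$. If $F(x)\in U_j$ with $j>r$, it follows that $F(x)=\iota(x)$, where $\ell_j=0$. Both conclusions contradict the definition of $U_j$.

The graph map of a string has the form \eqref{E:proj} with $r=L-1$. For a net, pad every hidden layer to dimension $m$, and perturb $A_2,\dots,A_L$ to be invertible. With $E_j=A_L\circ\cdots\circ A_j$, the perturbed net is
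\[
(E_L\circ\Relu\circ E_L^{-1})\circ\cdots\circ(E_2\circ\Relu\circ E_2^{-1})\circ E_1 .
\]
Applying $\Relu$ one coordinate at a time puts this in the form \eqref{E:proj} with $r=m(L-1)$.
\end{proof}

The next lemma is the source of the excess over the exponent $d$. It expresses the following idea. A cut that is both deep and narrow can only be made at a sharp corner, and the supply of sharp corners is limited by the size of the sphere of normal directions.

\begin{definition}
Fix a peeling and $r>0$. A subset $Z$ of the union of the cells is \emph{$r$-aligned} if any two of its points at distance at least $r$ can be labeled $x,y$ so that
\[
x+r\,\frac{y-x}{\abs{y-x}}
\]
lies in the same cell as $x$.
\end{definition}

\begin{lemma}\label{L:key}
Consider a peeling of $\R^w$ of length $n$, where $w\geq2$. Let $E$ be a measurable subset of the union of its cells, contained in a ball of radius $\rho\geq r$. Suppose that the points of $E$ are divided into $T$ types, and that every $r$-aligned subset of $E$ of a single type can be covered by $S$ balls of radius $r$. Then for every $a\geq1$,
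\[
\vol(E)\leq C\,TS\,r^w\Big(\frac na+a^{w-1}\,\frac\rho r\Big).
\]
\end{lemma}

\begin{proof}
Normalize the $\ell_j$ so that their gradients $u_j$ are unit vectors, and put $h=r/a$. We divide $E$ into groups, each of which is $r$-aligned, has a single type, and lies in a slab of thickness $h$. Such a group has outer measure at most $CSr^{w-1}h=CSr^w/a$. It therefore suffices to use at most $T(n+Ca^w\rho/r)$ groups.

Call $x\in E\cap U_j$ \emph{shallow} if $\ell_j(x)>-h$, and \emph{deep} otherwise. Group the shallow points by cell and type. These $Tn$ groups are $r$-aligned because cells are convex.

To group the deep points, partition the unit sphere into at most $Ca^{w-1}$ classes of diameter at most $1/(2a)$. For each class, fix a vector $u$ in it, and cover the ball of radius $\rho$ by at most $Ca\rho/r$ half-open slabs of thickness $h/2$ orthogonal to $u$. Group the deep points $x\in U_j$ by their type, by the class of $u_j$, and by the slab of that class containing $x$. This gives at most $CTa^w\rho/r$ groups.

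It remains to check that such a group is $r$-aligned. Let $x\in U_j$ and $y\in U_{j'}$ belong to it, with $j\leq j'$ and $\abs{y-x}\geq r$. For $e=(y-x)/\abs{y-x}$ we have
\[
u_j\cdot e\leq\abs{u_j-u}+u\cdot e<\frac1{2a}+\frac h{2r}=\frac1a .
\]
Hence $\ell_j(x+re)<-h+r/a=0$. The functions $\ell_1,\dots,\ell_{j-1}$ are positive at $x$ and at $y$, and so at the point $x+re$ between them. Thus $x+re\in U_j$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{T:strings}}
Let $J$ be a large integer, and put
\[
\varphi(x)=\prod_{i=1}^d\sin^2(\pi x_i),\qquad\Phi(x)=(x,\varphi(x)),\qquad x\in[0,J]^d .
\]
We claim that there is $\eta=\eta(d)>0$ with the following property. If $F$ is continuous, $\abs{F-\Phi}\leq\eta$, and $F$ is carried by a peeling of length $n$, then $n\geq cJ^{d+1}$.

Choose an affine function $t$ with values in $[\frac13 2^{-d},\frac23 2^{-d}]$ on $[0,J]^d$, whose graph is parallel to none of the hyperplanes $\{\ell_j=0\}$. The functions $\ell_j(x,t(x))$ form a peeling of $\R^d$.

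Let $Q$ be a unit lattice cube in $[1,J-1]^d$, and let $Q'$ be the concentric cube of side $1/2$. Then $\varphi\geq2^{-d}$ on $Q'$ and $\varphi=0$ on $\partial Q$. For $x_0\in Q'$ and $x_1\in\partial Q$, let $\gamma:[0,1]\to\R^{d+1}$ be the segment from $(x_0,t(x_0))$ to $(x_1,t(x_1))$. It starts below the graph of $\varphi$ and ends above it. So the map
\[
[0,J]^d\times[0,1]\to\R^{d+1},\qquad(x,\tau)\mapsto\Phi(x)-\gamma(\tau)
\]
has degree $\pm1$ at $0$. Since $\varphi$ has bounded gradient, the norm of this map on the boundary exceeds some $\eta(d)>0$. The degree is therefore unchanged when $\Phi$ is replaced by $F$, and $\gamma$ meets the image of $F$. By convexity, a cell of the peeling of $\R^d$ that meets $Q'$ cannot meet $\partial Q$, and so lies in the interior of $Q$.

Let $E$ consist of the points of the cubes $Q'$ that belong to a cell, and put $r=\sqrt d$. An $r$-aligned subset of $E$ contains no two points at distance $r$ or more. Lemma \ref{L:key} with $T=S=1$ gives
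\[
J^d\leq C\big(n/a+a^{d-1}J\big).
\]
Since $d\geq2$, the choice $a=cJ$ with $c$ small proves the claim.

For small $\kappa=\kappa(d,s)$, the function $f(x)=\kappa J^{-s}\varphi(Jx)$ belongs to $\mathcal H^s$. The linear map $(x,y)\mapsto(Jx,J^sy/\kappa)$ takes its graph to that of $\varphi$. Let $J=\lfloor c\,\ep^{-1/s}\rfloor$ with $c$ small. An error $\ep$ in the last coordinate then becomes an error at most $\eta/2$. If $s\geq1$, the same is true of an error $\ep$ in any direction. Lemma \ref{L:carry} and the claim now give both lower bounds.
\qed

\subsection{Proof of the lower bound in Theorem \ref{T:main}}
In high codimension the image of the target no longer confines a cell to a small region. At best it makes the cell thin in $d+1$ directions, and a long thin cell might be useful in many places at once. We prevent this by placing many small obstacles on a self-similar set that has few points near any flat of codimension $d+1$. Here a flat is an affine subspace.

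Throughout, $B$ is a large integer, $R=B^B$, and $o(1)$ refers to $B\to\infty$.

\begin{lemma}\label{L:points}
Fix $K>0$. For large $B$ there is a set $P\subseteq[0,1]^m$ of $B^{d+1}$ points, at mutual $\ell^\infty$ distances at least $3/B$, such that at most $\log B$ of them lie within $K/B$ of any flat of codimension $d+1$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $K$. Take $2B^{d+1}$ independent uniform points of the cube. There is a family of $B^C$ flats of codimension $d+1$ such that, inside the cube, the $K/B$-neighborhood of any flat of this codimension lies in the $(K+1)/B$-neighborhood of a member of the family. Each of the latter neighborhoods has volume at most $CB^{-(d+1)}$ in the cube. It therefore contains $t$ or more of the points with probability at most $C^t/t!$. For $t=\lceil\log B\rceil$, this decays faster than any power of $B$, so with probability tending to $1$ no such neighborhood contains more than $\log B$ points.

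The expected number of pairs at $\ell^\infty$ distance less than $3/B$ is at most $CB^{2d+2-m}\leq C$. With probability tending to $1$, we can delete a point from each such pair and still retain $B^{d+1}$ points.
\end{proof}

The constant $K=K(d,m)$ will be specified below. For $\omega=(\omega_1,\dots,\omega_B)\in P^B$, put
\[
Q_\omega=x_\omega+[0,B]^m,\qquad x_\omega=\sum_{i=1}^BB^{i+1}\omega_i .
\]
For $0\leq i\leq B$, a \emph{cluster of level $i$} is the union of the cubes $Q_\omega$ with prescribed $\omega_{i+1},\dots,\omega_B$. It lies in $x+[0,2B^{i+1}]^m$, where $x=\sum_{l>i}B^{l+1}\omega_l$. If $i\geq1$, it consists of $B^{d+1}$ clusters of level $i-1$, called its children. These lie in the disjoint cubes
\begin{equation}\label{E:children}
x+B^{i+1}p+[0,2B^i]^m,\qquad p\in P .
\end{equation}
In particular, the $R^{d+1}$ cubes $Q_\omega$ are disjoint.

A \emph{sheet} of $Q_\omega$ is a $d$-dimensional cube of the form
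\[
x_\omega+\{y\in[0,B]^m:y_i=z_i\text{ for }i\notin I\},
\]
where $I$ is a set of $d$ indices and $z_i\in\{0,\dots,B\}$. Each $Q_\omega$ has at most $B^{m+1}$ sheets.

\begin{lemma}\label{L:param}
There are a number $D=R^{(d+1)/d+o(1)}$, a compact set $X_B\subseteq[0,D]^d$, and a $1$-Lipschitz map $f_B:X_B\to\R^m$ with $\abs{f_B}\leq D$, such that every sheet of every $Q_\omega$ is the isometric image under $f_B$ of a cube in $X_B$.
\end{lemma}

\begin{proof}
Put $q=\lceil B^{(d+1)/d}\rceil$ and $D_i=(2q)^iB^{m+3}$. We parametrize the sheets of each cluster of level $i$ inside a $d$-cube of side $D_i$.

For $i=0$, take one $d$-cube of side $B$ for each sheet. Place these in a row with gaps $\sqrt m\,B$, and map each isometrically onto its sheet. The gaps equal the diameter of $Q_\omega$, so the map is $1$-Lipschitz.

For $i\geq1$, a cube of side $D_i$ holds $q^d\geq B^{d+1}$ cubes of side $D_{i-1}$ at mutual distances at least $D_{i-1}$. Use one for each child. Since $D_{i-1}\geq B^{m+i+2}$ exceeds the diameter of the cluster, the combined map is again $1$-Lipschitz.

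Finally take $D=D_B$. Then $\abs{f_B}\leq2\sqrt m\,B^{B+1}\leq D$.
\end{proof}

\begin{lemma}\label{L:disk}
There is $C_0=C_0(m)$ such that the following holds for large $B$. Let $F:X_B\to\R^m$ be continuous with $\abs{F-f_B}\leq1$. Then the image of $F$ meets every closed $(m-d)$-dimensional disk of radius $C_0$ whose center lies in some $Q_\omega$ at distance at least $B/8$ from $\partial Q_\omega$.
\end{lemma}

\begin{proof}
Take a basis of the space parallel to the disk, and a maximal minor of largest absolute value in the matrix of this basis. Split the coordinates as $y=(y',y'')\in\R^d\times\R^{m-d}$, with $y''$ the coordinates of that minor. If $(p',p'')$ is the center, the flat containing the disk has an equation
\[
y'-p'=A(y''-p'').
\]
By Cramer's rule the entries of $A$ have absolute value at most $1$, so $\|A\|\leq m$.

Choose a sheet $\{y''=z\}$ of $Q_\omega$ with $\abs{z-p''}\leq\sqrt m$. For large $B$, it contains $(t,z)$ for every $t$ in the ball $\abs{t-p'}\leq m(\sqrt m+1)+1$. At the corresponding point of $X_B$, the value of $F$ is $(t+e'(t),z+e''(t))$, where $(e',e'')$ is continuous and has norm at most $1$. The map
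\[
t\mapsto p'+A\big(z+e''(t)-p''\big)-e'(t)
\]
sends the ball into itself, so it has a fixed point by Brouwer's theorem. The resulting value of $F$ lies on the flat, and its distance from the center is bounded in terms of $m$.
\end{proof}

\begin{proposition}\label{P:scale}
If $F:X_B\to\R^m$ is continuous, $\abs{F-f_B}\leq1$, and $F$ is carried by a peeling of length $n$, then
\[
n\geq R^{\,d+1+\frac d{m-1}-o(1)}.
\]
\end{proposition}

\begin{proof}
Put $r=B/4$. Take the cube of side $r$ concentric with each $Q_\omega$, and let $E$ consist of the points of these cubes that belong to a cell. Then $\vol(E)=R^{d+1}r^m$, and $E$ lies in a ball of radius $CRr$.

We first assign types. Let $x\in E$ lie in the cell $U$, and let $\Omega$ be the intersection of $\overline U$ with the closed ball of radius $r$ about $x$. Its points are at distance at least $B/8$ from $\partial Q_\omega$, and its interior misses the image of $F$. By John's theorem \cite{Sch14}, $\Omega$ contains an ellipsoid whose concentric dilate by the factor $m$ contains $\Omega$. By Lemma \ref{L:disk}, at most $m-d-1$ semi-axes of this ellipsoid exceed $C_0$. Thus $\Omega$ lies within $mC_0$ of a flat of codimension $d+1$.

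Fix a $1/B$-net, of size $T\leq B^C$, in the Grassmannian of linear subspaces of codimension $d+1$. The type of $x$ is a member $V$ of this net closest to the direction of that flat. For unit vectors $e$, we then have
\begin{equation}\label{E:direction}
x+re\in U\quad\Longrightarrow\quad\dist(e,V)\leq C/B .
\end{equation}

Next let $Z\subseteq E$ be $r$-aligned and of type $V$. By \eqref{E:direction}, all $x,y\in Z$ satisfy
\[
\dist(y-x,V)\leq\frac CB\abs{y-x}+r .
\]
Suppose that $x$ and $y$ lie in the same cluster of level $i\geq1$, in the children labeled $p$ and $\tilde p$. The right side is then at most $CB^i$, and \eqref{E:children} gives
\[
\dist(\tilde p-p,V)\leq K/B .
\]
Here $K$ depends only on $d$ and $m$, and not on $P$. This is the constant we use in Lemma \ref{L:points}. It follows that $Z$ meets at most $\log B$ children of any cluster. Hence it meets at most $(\log B)^B$ cubes $Q_\omega$, and it can be covered by $S=C(\log B)^B$ balls of radius $r$.

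Since $\log R=B\log B$, we have $TS=R^{o(1)}$. Lemma \ref{L:key} gives
\[
R^{d+1}\leq C\,TS\,\big(n/a+a^{m-1}R\big).
\]
Choose $a$ so that $C\,TS\,a^{m-1}R=R^{d+1}/2$. Then $a=R^{d/(m-1)-o(1)}\geq1$, and $n\geq aR^{d+1}/(2C\,TS)$.
\end{proof}

It remains to combine all scales in one map. For each sufficiently large $B$, choose a cube of side $B^{-2}$ in $[0,1]^d$, so that these cubes have disjoint interiors. Inside each, take the concentric cube of side $\lambda_B=B^{-2}/3$, and let $y_B$ be its lowest corner. With $D$ as in Lemma \ref{L:param}, put $\ep_B=\lambda_B/D$ and define
\[
f(y_B+\ep_Bx)=\ep_Bf_B(x),\qquad x\in X_B .
\]
On the $B$th piece, $f$ is $1$-Lipschitz and $\abs f\leq\lambda_B$. Distinct pieces are at distance at least $\lambda_B+\lambda_{B'}$, so $f$ is $1$-Lipschitz on their union. By Kirszbraun's theorem \cite{Kir34}, it extends to a $1$-Lipschitz map on $[0,1]^d$.

Given a small $\ep$, take the largest $B$ with $\ep_B\geq2\ep$. Since $\log(1/\ep_B)\sim\frac{d+1}d\,B\log B$, we have
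\[
R=\ep^{-\frac d{d+1}+o(1)}.
\]
Suppose that a net of width $m$ and depth $L$ is within $\ep$ of $f$. By Lemma \ref{L:carry}, some continuous map within $\ep_B$ of $f$ is carried by a peeling of length at most $mL$. Restrict this map to the $B$th piece, and rescale by $1/\ep_B$. Proposition \ref{P:scale} yields
\[
mL\geq R^{\,d+1+\frac d{m-1}-o(1)}=\ep^{-d-\frac{d^2}{(d+1)(m-1)}+o(1)},
\]
which is the lower bound in Theorem \ref{T:main}.
\qed

\end{document}
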